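# AN EIGENVALUE THRESHOLD FOR THE REGULARIZATION INTERIOR POINT METHOD FOR SEMIDEFINITE PROGRAMMING WITH FREE VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which eigenvalue of $XS$ the centrality condition of the regularization interior point method of Liu, Gao and Wang has to bound. Directions are computed exactly, and each step is the longest admissible one up to a fraction $\tau$ of the way to the boundary. For every order $n\ge2$ and centering parameter $\sigma\le1/10$, we construct a strictly feasible program with one free variable on which bounding all eigenvalues but the smallest is not enough. If $\tau$ is close to $1$ and the descent condition is not too strict, one suitably regularized step from the central path makes the method stall with bounded iterates. Without regularization and from a strictly feasible start, the same weak condition suffices on every problem: the gap is reduced by a factor $\varepsilon$ in $O(n\ln n\,\ln(1/\varepsilon))$ iterations, plus a logarithmic term for the starting point.

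AMS Mathematics Subject Classification: 90C22, 90C51.

*Key words and phrases*: semidefinite optimization, free variables, regularization, centrality condition, counterexample.

## 1. Introduction

A semidefinite program (SDP) with free variables has the form

$$\min\ C\bullet X+g^\top z\qquad\text{s.t.}\quad \mathcal A\bullet X+Gz=b,\quad X\succeq0. \tag{1}$$

Here $X$ is symmetric of order $n\ge2$ and $(\mathcal A\bullet X)_i=\mathcal A_i\bullet X$. We assume that the symmetric matrices $\mathcal A_i$ are linearly independent and that $G$ has full column rank.

Mészáros [8] handled free variables by regularizing the Newton system. Anjos and Burer [1] gave a safeguard for the regularization parameter and a global convergence analysis, and related methods for SDP appear in [3, 12]. Building on [2], Liu, Gao and Wang [7] combined this regularization with the HKM direction [4, 5, 9]. Their Theorem 3.1 asserts that $X_k\bullet S_k\to0$ if the iterates are bounded, where $S_k$ is the dual slack.

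The centrality condition (9) of [7] is printed with the spectral radius of $XS$, which makes it vacuous. The proof there uses the smallest eigenvalue, as is evidently intended. Between these two readings lie the conditions

$$\lambda_j(XS)\ge\gamma\,X\bullet S/n,\qquad j=1,\dots,n,$$

and it is natural to ask how far the theorem extends.

Path-following analyses normally take $j=n$. For the HKM direction, the classical long-step bound in that neighborhood is $O(n^{3/2}\ln(1/\varepsilon))$ [9, 10]. The wide neighborhood of Li and Terlaky [6] also bounds the smallest eigenvalue. The closest published negative result known to us is that of Muramatsu and Vanderbei [11], who showed that the HKM method can fail when it has no centering term. Wächter and Biegler [13] exhibited stalling at an infeasible point for a nonconvex problem.

In this paper we show that the answer depends on the regularization. Each step is the longest admissible one up to a fraction $\tau$ of the distance to the boundary.

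* With regularization, no $j<n$ suffices (Theorem 3.1). The example starts on the central path, uses exact linear algebra and has bounded iterates. It requires a centering parameter $\sigma\le1/10$, a descent parameter $\beta\ge6\sigma$, $\gamma\le0.99$, a suitable first regularization parameter, and $\tau$ close to $1$. From an infeasible start, every $\tau\ge0.99$ will do.
* Without regularization and from a strictly feasible start, $j=n-1$ suffices for all parameter values, with an iteration bound nearly linear in $n$ (Theorem 4.1).

Thus it is the regularization that causes the failure in the example. In a feasible unregularized run, a short step always enlarges $S$ along the uncontrolled eigenvector. The residual left by one regularized step can reverse this effect.

We close with some notation. Eigenvalues are listed in nonincreasing order, $\operatorname{sym}(N)=(N+N^\top)/2$, and $t_+=\max\{t,0\}$. The symbol $\oplus$ denotes a block diagonal sum. At an iterate we put $\mu=X\bullet S/n$ and $\nu=\sigma\mu$.

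## 2. Direction Searching

The dual of (1) is

$$\max\ b^\top y\qquad\text{s.t.}\quad \sum_iy_i\mathcal A_i+S=C,\quad G^\top y=g,\quad S\succeq0. \tag{2}$$

All our iterates have $X,S\succ0$ and satisfy every equation of (1) and (2), except possibly $G^\top y=g$. Let $r=g-G^\top y$. For $\delta\ge0$, the direction of [7] is the unique solution of

$$\begin{cases}\mathcal A\bullet\Delta X+G\Delta z=0,\qquad \sum_i\Delta y_i\mathcal A_i+\Delta S=0,\\ G^\top\Delta y-\delta\Delta z=r,\\ \Delta X=\nu S^{-1}-X-\operatorname{sym}(X\Delta S\,S^{-1}).\end{cases} \tag{3}$$

The parameter $\delta$ is accepted if

$$\delta\|\Delta z\|\le\kappa\,X\bullet S. \tag{4}$$

Write $X(\alpha)=X+\alpha\Delta X$, and likewise for the other variables. A step $\alpha$ is *admissible* if the new point satisfies

$$\lambda_j(XS)\ge\gamma\mu,\qquad \gamma\|r\|\le X\bullet S, \tag{5}$$

and if $X(\alpha)\bullet S(\alpha)\le(1-\alpha(1-\beta))X\bullet S$. By (3),

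$$X(\alpha)\bullet S(\alpha)=(1-\alpha(1-\sigma))X\bullet S+\alpha^2\Delta X\bullet\Delta S. \tag{6}$$

So for $\alpha>0$ the descent requirement is

$$\alpha\,\Delta X\bullet\Delta S\le(\beta-\sigma)n\mu. \tag{7}$$

Finally, let $\alpha_{\max}=\sup\{\alpha:X(\alpha)\succeq0,\ S(\alpha)\succeq0\}$.

## 3. Algorithm and Nonconvergence

**Algorithm 3.1**

**Initial Step:** Take $j\in\{1,\dots,n\}$, $0<\sigma<\beta<1$, $\gamma,\tau\in(0,1)$, $0<\kappa\le\sigma/(2\gamma)$, and a starting point satisfying (5).

**Iterative Step:** Choose $\delta_k\ge0$ such that the solution of (3) satisfies (4). Move along this direction by the largest admissible $\alpha_k\le\min\{1,\tau\alpha_{\max}\}$.

**Remark 3.1.** In [7], $\kappa=\sigma/(2\gamma)$, and a particular update produces a $\delta_k$ satisfying (4). The step may be any admissible one, and we have specified the longest, with the usual fraction-to-the-boundary cap.

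For $j=n$ the argument of [7] applies. If the iterates are bounded and $\mu_k\not\to0$, then $X_k,S_k$ are uniformly positive definite and the directions are bounded. Hence the steps stay away from zero, contradicting the descent requirement.

For the rest of this section, assume that

$$j\le n-1,\qquad \sigma\le\tfrac1{10},\qquad \beta\ge6\sigma,\qquad \gamma\le0.99. \tag{8}$$

Let

$$P=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad p=4\sigma^2,\qquad \omega=\frac{4n\kappa}{\sigma},\qquad V=qP+pJ,$$

where $q>0$ will be fixed in Lemma 3.1. Our example is

$$\begin{array}{ll}\min&(V\oplus0)\bullet X\\ \text{s.t.}&X_{11}+X_{22}=2,\quad 2X_{12}-\omega z=0,\quad X_{ii}=1\ \ (i\ge3),\quad X\succeq0.\end{array} \tag{9}$$

System (3) preserves the form

$$X=\hat X\oplus I,\quad \hat X=I+x_1P+x_2J,\qquad S=\hat S\oplus\zeta I,\quad \hat S=\theta I+qP+sJ.$$

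When $n=2$, conditions on $\zeta$ are to be omitted. For such iterates we have $r=\omega(p-s)$, $\Delta z=2\Delta x_2/\omega$, $\Delta\zeta=\nu-\zeta$, and

$$\Delta s=p-s+\delta\Delta z/\omega. \tag{10}$$

The test (4) becomes $|\delta\Delta z/\omega|\le\nu/4$.

Let $R=\sqrt{q^2+s^2}$. In an orthonormal basis depending smoothly on $s$,

$$\hat S=\begin{pmatrix}2R+e&0\\0&e\end{pmatrix},\qquad \hat X=\begin{pmatrix}1+v&u\\u&1-v\end{pmatrix},$$

where

$$e=\theta-R,\qquad v=\frac{x_1q+x_2s}{R},\qquad u=\frac{x_2q-x_1s}{R}.$$

In this basis $J$ becomes $(sP+qJ)/R$. Put $\xi=u/\sqrt{1-v^2}$ and $w=(s,v,\zeta)$. Since $n\mu=2R(1+v)+2e+(n-2)\zeta$, the following inequalities involve only $w$ and $e$:

$$\begin{gathered}|v|<\tfrac13,\qquad |p-s|<\tfrac12\mu,\qquad \min\{\zeta,\,2R(1+v)\}>\gamma\mu,\\ \frac32<\frac qR\sqrt{1-v^2}\Big(\frac{p-s}{\nu}\pm\frac14\Big)<\frac73.\end{gathered} \tag{11}$$

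They imply (5). Indeed, $\gamma\omega\le2n$ gives the residual condition. Also, $\hat X\preceq2I$ gives $\lambda_2(\hat X\hat S)\le2e$, so that $\lambda_1(\hat X\hat S)\ge2R(1+v)$.

We start from

$$\hat X_0=I-V,\qquad \hat S_0=I+V,\qquad \zeta_0=\mu_0=1-q^2-p^2. \tag{12}$$

This point is feasible and $X_0S_0=\mu_0I$.

**Lemma 3.1.** *There are $q\in(\sigma/2,3\sigma/2)$ and $\delta_0>0$ such that the direction at (12) satisfies (4) strictly, satisfies (7) strictly for $\alpha\le1$, and has $\alpha_{\max}=1$. The point reached at $\alpha=1$ has $e=0$ and $|\xi|<0.03$, and satisfies (11).*

*Proof.* For $q\in[\sigma/2,3\sigma/2]$ we have $\rho^2:=q^2+p^2\le2.41\sigma^2$. Define

$$h=\frac{(1-\sigma)\mu_0+p^2}{2-\mu_0}.$$

Then

$$1-h=\sigma+\frac{2(1-\sigma)\rho^2-p^2}{1+\rho^2}\in[\sigma,\,1.49\sigma].$$

Hence $1-h-\sqrt{q^2+p^2/4}$ is positive at $q=\sigma/2$ and negative at $q=3\sigma/2$. Fix $q$ at a zero.

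At (12), the last equation of (3) reads $\Delta\hat X=-(1-\sigma)\hat X-\hat X\Delta\hat S\hat X/\mu_0$. Using $\hat X^2=2\hat X-\mu_0I$ and $\hat XJ\hat X=\mu_0J-2p\hat X$, we find that it is satisfied by

$$\Delta\hat S=-hI-\tfrac p2J,\qquad \Delta\hat X=-hV+\tfrac p2J.$$

The matrix $\Delta\hat X$ is traceless, and (10) holds for $\delta_0=\omega^2/(4h-2)$. So this is the search direction. The test (4) holds strictly because $p/2=2\sigma^2<\sigma\mu_0/4$. Condition (7) holds strictly because $\Delta X\bullet\Delta S=(h-\frac12)p^2<p^2/2$.

At $\alpha=1$,

$$s=\tfrac p2,\quad \theta=R=1-h,\quad x_1=-(1+h)q,\quad x_2=-(h+\tfrac12)p,\quad \zeta=\sigma\mu_0.$$

Thus $e=0$ and $x_1^2+x_2^2\le4\rho^2<0.097$, which gives $\alpha_{\max}=1$ and $\sqrt{1-v^2}>0.95$. Next, $u=-hqp/(2R)$, so $|u|\le0.02$ and $|\xi|<0.03$. Since $s/R\le0.2$, we have $q/R>0.979$.

By (6), $\zeta\le\mu\le\zeta+0.004\sigma$ and $2R(1+v)\ge2\zeta$. Moreover, $0.975\sigma\le\zeta\le\sigma$. Therefore $\zeta>0.99\mu$ and

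$$1.99<\frac{p-s}{\nu}=\frac{2\sigma}{\mu}<2.06.$$

These estimates give (11). □

Denote by $w^*$ the value of $w$ at this point. Near $(w,e)=(w^*,0)$, the iteration will be approximated by a scalar map. Let

$$I_0=[-\tfrac15,\tfrac23],\qquad I_1=[-1,-0.98],\qquad I_2=[0.975,1],$$

and put

$$\phi=K(1-\xi^2)+\xi,\qquad \psi=1-K\xi.$$

Let $\bar t$ be the largest $t$ such that $|\xi-t\phi/2|\le1$ and $1+t\psi\ge0$.

**Lemma 3.2.** *Let $K\in[\frac32,\frac73]$, $\tau\in[0.99,1]$ and $\xi\in I_0\cup I_1\cup I_2$. Then $|\phi|\ge0.88$, $0<\bar t<5$, and exactly one of the two inequalities defining $\bar t$ is tight at $\bar t$. With $t=\tau\bar t$, the following hold:*

| $\xi$ | $\xi-t\phi/2$ | $1+t\psi$ |
|---|---|---|
| $I_0$ | in $[-1,\,-1+\frac1{60}]$ | at most $2.91$ |
| $I_1$ | in $[0.98,\,1]$ | at most $16.2$ |
| $I_2$ | in $[-0.16,\,0.63]$ | at most $0.01$ |

*Proof.* On $I_0$ we have $\phi\ge\frac32(1-\xi^2)+\xi\ge1.24$. The first inequality becomes tight at $t=2(1+\xi)/\phi$. The second is strict there if and only if

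$$K(3\xi-1)(\xi+1)<3\xi+2.$$

This is clear for $\xi\le\frac13$. For larger $\xi$ it follows by convexity from the case $\xi=\frac23$, $K=\frac73$, where it reads $\frac{35}9<4$. Hence $\xi-t\phi/2=-1+(1-\tau)(1+\xi)$. As $(1+\xi)\psi\le1.18$, we get $t\psi\le2.36/1.24$.

On $I_1$ we have $\phi\le-0.88$ and $0<\psi\le\frac{10}3$. So $\bar t=2(1-\xi)/|\phi|\le4/0.88$ and $\xi-t\phi/2=1-(1-\tau)(1-\xi)$. The second row follows.

On $I_2$ we have $\phi\ge1$ and $\psi<-0.46$. The ratio $\phi/(2|\psi|)$ decreases in both $K$ and $\xi$, so it lies in $[0.375,1.135]$. This is less than $1+\xi$. Hence $\bar t=1/|\psi|$, $1+t\psi=1-\tau$, and $\xi-t\phi/2=\xi-\tau\phi/(2|\psi|)$. □

**Proposition 3.1.** *There are $e_0>0$ and an open neighborhood $\mathcal W$ of $w^*$ with the following property. Let $\tau\in[0.99,1)$, and suppose that an iterate has $w\in\mathcal W$, $0<e<e_0$ and $\xi\in I_0$. Then, however the parameters $\delta_k$ are chosen subject to (4):*

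1. *all later steps equal $\tau\alpha_{\max}$;*
2. *$\xi_k$ visits $I_0,I_1,I_2$ cyclically;*
3. *$(w_k,e_k)$ converges to a point that has $e=0$ and satisfies (11).*

*Proof.* Choose a closed ball $\mathcal B$ around $w^*$ on which (11) holds for all small $e\ge0$. The estimates below refer to $e\to0$. They are uniform in $w\in\mathcal B$, $\xi\in I_0\cup I_1\cup I_2$, $\tau\in[0.99,1)$ and the accepted $\delta$.

In the eigenbasis of $\hat S$, write

$$\Delta\hat S=\begin{pmatrix}D_1&f\\f&D_2\end{pmatrix},\qquad K=\frac{f\sqrt{1-v^2}}{\nu}.$$

We have $f=q\Delta s/R$ and $D_1-D_2=2s\Delta s/R$. By (4), (10) and (11), both are bounded, and $K\in[\frac32,\frac73]$. With $B=2R+e$, system (3) gives

$$\begin{aligned}\Delta\hat X_{11}&=-(1+v)+\frac{\nu-(1+v)D_1-uf}{B},\\ \Delta\hat X_{22}&=-(1-v)+\frac{\nu-(1-v)D_2-uf}{e},\\ \Delta\hat X_{12}&=-u-\frac{(1+v)f+uD_2}{2e}-\frac{uD_1+(1-v)f}{2B}.\end{aligned}$$

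The first two expressions sum to zero. Consequently $\Delta\hat X_{11}=-\Delta\hat X_{22}=O(1)$ and

$$D_2=\frac{\nu}{1-v}\big(\psi+O(e)\big),\qquad \Delta\hat X_{12}=-\frac{\nu\sqrt{1-v^2}}{2e(1-v)}\big(\phi+O(e)\big).$$

Put $\alpha=te(1-v)/\nu$ with $0\le t\le6$. Then $\hat X(\alpha)$ has diagonal entries $1\pm v+O(e)$ and off-diagonal entry $\sqrt{1-v^2}\,(\xi-t\phi/2)+O(e)$. Moreover,

$$\hat S^{-1/2}\hat S(\alpha)\hat S^{-1/2}=\operatorname{diag}(1,\,1+t\psi)+O(\sqrt e).$$

The steps preserving positive definiteness form an interval. By Lemma 3.2 and compactness, $\alpha_{\max}$ therefore corresponds to $t=\bar t+o(1)$. In particular, $\alpha_{\max}=O(e)$.

Consider the step $\alpha=\tau\alpha_{\max}$. It changes $s$, and hence the eigenbasis, by $O(e)$. The new smallest eigenvalue $e^+$ is at most the $(2,2)$ entry of $\hat S(\alpha)$ in the old basis. Thus

$$w^+=w+O(e),\qquad \xi^+=\xi-\tau\bar t\phi/2+o(1),\qquad e^+\le e\big(1+\tau\bar t\psi+o(1)\big).$$

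Also $|\xi^+|<1$, since $\hat X(\alpha)\succ0$. By Lemma 3.2, for small $e$ the step sends $I_0$ into $I_1$, $I_1$ into $I_2$, and $I_2$ into $I_0$. It multiplies $e$ by at most $3$, $17$ and $0.011$, respectively.

Condition (7) holds, because for small $e$

$$\alpha\,\Delta X\bullet\Delta S=2K\nu(\xi^+-\xi)+O(e)\le\tfrac{28}3\nu+O(e)<10\nu\le(\beta-\sigma)n\mu.$$

Condition (5) holds as long as $w^+\in\mathcal B$ and $e^+$ is small. The algorithm then takes this step.

Three steps multiply $e$ by less than $0.6$. So the sum of the $e_k$ and the total variation of $w_k$ are $O(e_0)$. Let $\mathcal W$ be the open ball around $w^*$ of half the radius of $\mathcal B$, and take $e_0$ small. By induction, all iterates remain in the region where the estimates hold. □

We can now state the first main result.

**Theorem 3.1.** *Assume (8), and let $q$ and $\delta_0$ be given by Lemma 3.1. Problem (9) and its dual are strictly feasible, and there is $\tau_0<1$ with the following property.*

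*Let $\tau\in[\tau_0,1)$, and start Algorithm 3.1 at the central point (12) with parameter $\delta_0$. Whatever accepted parameters $\delta_1,\delta_2,\dots$ are used, the iterates are bounded, $X_k\bullet S_k$ and $\|r_k\|$ tend to positive limits, and $X_k$ has no limit. For $n=2$, this holds on a relatively open set of strictly feasible starting points.*

*For every $\tau\in[0.99,1)$, the same failure occurs from suitable starting points that violate only the equation $G^\top y=g$.*

*Proof.* By Lemma 3.1, the first trial step is $\alpha=\tau$. As $\tau\to1$, the resulting point tends to the one described in that lemma. For $\tau$ close to $1$, the step is therefore admissible, and the new iterate satisfies the hypotheses of Proposition 3.1.

The iterates are bounded because $w_k,e_k,\xi_k$ are. The limits of the gap and of the residual are positive by (11). The sequence $X_k$ has no limit because $\xi_k$ cycles through disjoint compact intervals.

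The first iterate depends continuously on the starting point, and all the inequalities used for it are strict. This proves openness for $n=2$. For the last assertion, start directly at a point covered by Proposition 3.1. □

**Remark 3.2.** The theorem covers the update of $\delta_k$ in [7], which is well defined because $\Delta z_k\ne0$ along these runs. It also covers $\delta_k=0$ for all $k\ge1$, so one regularized step is enough.

Lowering the constant $\kappa$ in (4) is no general remedy, since the example compensates by rescaling $G$. Exact directions meet every tolerance for inexactness. Hence, with the present step rule, Theorem 3.1 of [7] fails for each $j<n$, including the printed case $j=1$. We have not computed $\tau_0$.

## 4. Convergence without Regularization

Now let $j=n-1$, let the starting point be strictly feasible, and take $\delta_k=0$ throughout. Assumption (8) is dropped. Then $r_k=0$ and

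$$\Delta X\bullet\Delta S=0,\qquad (X_k-X_l)\bullet(S_k-S_l)=0. \tag{13}$$

So (7) is automatic, and $\mu(\alpha)=(1-\alpha(1-\sigma))\mu$. The letters $c$ and $M$ denote positive constants that depend only on $\sigma,\gamma,\tau$ and may change from line to line.

We use the standard scaling of [9, 10]. System (3) is invariant under congruence and under rescaling of $X$. At the current iterate we may thus assume that

$$\mu=1,\qquad S=I,\qquad X=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),$$

with $\lambda_1\ge\dots\ge\lambda_{n-1}\ge\gamma$ and $\lambda_n\le\lambda_{n-1}$. Put $D=\Delta S$ and $A=\Lambda^{-1/2}\Delta X\Lambda^{-1/2}$, so that

$$\Delta X=\sigma I-\Lambda-\operatorname{sym}(\Lambda D).$$

A prime denotes the leading block of order $n-1$, and $e_n$ is the last unit vector. Let

$$a=A_{nn},\qquad d=D_{nn},\qquad Q^2=\sum_{(i,l)\ne(n,n)}\frac{\lambda_i+\lambda_l}2D_{il}^2.$$

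The $(n,n)$ entry of the equation for $\Delta X$ gives

$$\lambda_n(1+a+d)=\sigma. \tag{14}$$

**Lemma 4.1.** *The direction satisfies*

$$Q^2\le2\lambda_nad+2n/\gamma,\qquad a,d\ge-Mn, \tag{15}$$

$$Q^2\le M(n+d_+),\qquad Q^2/\lambda_n\le M(n+d_+)(n+a_+), \tag{16}$$

$$\|D-de_ne_n^\top\|_F\le MQ,\qquad \|A'\|_F^2\le M(n+Q^2),\qquad \sum_{i<n}A_{in}^2\le Q^2/\lambda_n. \tag{17}$$

*Proof.* By (13),

$$Q^2=\lambda_nad+\sum_{i<n}(\sigma-\lambda_i)D_{ii}.$$

Since $\sum_{i<n}(\sigma-\lambda_i)^2/\lambda_i\le2n/\gamma$, the last sum is at most $Q^2/2+n/\gamma$. This proves the first inequality of (15). If $d\le-1$, then $\lambda_na\ge\sigma$ by (14), so $\sigma|d|\le-\lambda_nad\le n/\gamma$. The same argument applies to $a$.

If $a,d>0$, then $\lambda_na<1$. If $a,d<0$, then $a+d>-1$. In all cases, $\lambda_nad\le1+d_+$ and $ad\le1+a_+d_+$. Together with (14) and (15), this gives (16).

Finally, (17) follows from $\lambda_{n-1}\ge\gamma$ and the formulas

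$$A_{ii}=\frac{\sigma}{\lambda_i}-1-D_{ii},\qquad A_{il}=-\frac{\lambda_i+\lambda_l}{2\sqrt{\lambda_i\lambda_l}}D_{il}\quad(i\ne l).\qquad\square$$

The next lemma shows that a step can be short only when $d$ is large and positive.

**Lemma 4.2.** *There is a constant $c_1>0$ such that $\alpha_k\ge c_1/(n+d_+)$.*

*Proof.* Let $\alpha=c_1/(n+d_+)$, where $c_1$ is small and $M$ does not depend on $c_1$. By Lemma 4.1, the numbers

$$\alpha(Q+Q^2),\qquad \alpha\|A'\|,\qquad -\alpha a,\qquad -\alpha d$$

are at most $Mc_1$. Hence $\tau I+\alpha D\succeq0$ and $\tau I+\alpha A'\succeq\frac\tau2I$. The Schur complement of the latter block in $\tau I+\alpha A$ is at least

$$\tau+\alpha a-\frac{2\alpha^2Q^2}{\tau\lambda_n}\ge\tau-Mc_1+\alpha a_+-Mc_1(c_1+\alpha a_+)>0.$$

Thus $\alpha\le\tau\alpha_{\max}$.

Let $\ell=\gamma(1-\alpha+\alpha\sigma)$ and $F=\Lambda'-\gamma I\succeq0$. From $S(\alpha)^{-1}\preceq I-\alpha D+\alpha^2D^2/(1-\tau)$ and (17), we obtain

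$$\big(X(\alpha)-\ell S(\alpha)^{-1}\big)'\succeq(1-\alpha)F-\alpha\operatorname{sym}(FD')+\big(\alpha\sigma(1-\gamma)-M\alpha^2(Q+Q^2)\big)I.$$

We may assume $\alpha\le\frac12$. Expanding $(I-\alpha D')F(I-\alpha D')\succeq0$ gives

$$\tfrac12F-\alpha\operatorname{sym}(FD')\succeq-\tfrac12\alpha^2D'FD'\succeq-\tfrac12\alpha^2Q^2I.$$

For small $c_1$, the matrix $X(\alpha)-\ell S(\alpha)^{-1}$ is therefore positive semidefinite on a subspace of dimension $n-1$. By the Courant–Fischer theorem, $\lambda_{n-1}(X(\alpha)S(\alpha))\ge\ell$. So $\alpha$ is admissible. □

Write $X^+,S^+$ for the next iterate in the current scaling, and put

$$p(t)=\lambda_n(1+ta)(1+td).$$

**Lemma 4.3.** *If $0\le t\le\min\{\alpha_k,\,1/Q,\,\sigma\gamma/(2n)\}$, then*

$$\lambda_n(X^+S^+)\ge c\min\{\gamma,p(t)\},\qquad p(t)\ge\tfrac12(\sigma t+t^2Q^2).$$

*Proof.* Let $E$ be either $A$ or $D$, and let $N=I+tE$. Since $\alpha_kE\succeq-\tau I$, comparison of eigenvalues gives

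$$I+\alpha_kE\succeq(1-\tau)N,\qquad N\succeq(1-\tau)I.$$

By (17), $\|N'\|\le M$. For any vector $x=(x',x_n)$, we therefore have

$$N_{nn}x_n^2\le2x^\top Nx+2x'^\top N'x'\le Mx^\top Nx.$$

Hence $N\succeq c\operatorname{diag}(1,\dots,1,N_{nn})$. It follows that

$$X^+\succeq c\operatorname{diag}\big(\lambda_1,\dots,\lambda_{n-1},\lambda_n(1+ta)\big),\qquad S^+\succeq c\operatorname{diag}(1,\dots,1,1+td).$$

The smallest eigenvalue of a product of two positive definite matrices is monotone in each factor, which proves the first claim. By (14) and (15),

$$p(t)=(1-t)\lambda_n+\sigma t+t^2\lambda_nad\ge\sigma t+\tfrac12t^2Q^2-t^2n/\gamma.$$

This proves the second. □

Call a step *short* if $\alpha_k<c_2/n$. The constant $c_2\le\min\{c_1,\sigma\gamma\}/2$ is fixed in the next proof. Let $\epsilon_k=\lambda_n(X_kS_k)/\mu_k$.

**Proposition 4.1.** *If $c_2$ is sufficiently small, at most $M\ln(2n/\epsilon_l)$ consecutive short steps can start at iteration $l$.*

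*Proof.* Until $c_2$ is fixed, $M$ does not depend on it. At a short step $\alpha=\alpha_k$, Lemma 4.2 gives

$$\alpha d\ge c_1/2,\qquad d\ge c_1n/(2c_2).$$

By (14) and (15), $\epsilon_k\le Mc_2$.

Suppose that step $k+1$ is also short, so that $\lambda_n(X^+S^+)\le Mc_2$. Apply Lemma 4.3 with $t=\min\{\alpha,1/Q\}$. The case $t=1/Q$ would give $p(t)\ge\frac12$, which is impossible for small $c_2$. Thus $t=\alpha$ and

$$\alpha^2Q^2\le2p(\alpha)\le Mc_2. \tag{18}$$

Let $x$ be the vector that equals $e_n$ in the scaled coordinates of iteration $l$. It stays fixed, although its coordinates change with the scaling. We claim that during the run of short steps, the lines through $x$ and through the current $e_n$ make an angle of at most $\pi/4$ in the inner product given by $S_k$.

Assume this at $k$, and let steps $k$ and $k+1$ be short. Put $T=\operatorname{diag}(1,\dots,1,1+\alpha d)$. By (17) and (18),

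$$(1-M\sqrt{c_2})\,T\preceq S^+\preceq(1+M\sqrt{c_2})\,T.$$

Since $|x_n|\ge\|x'\|$ and $\alpha d\ge c_1/2$, for small $c_2$ we get

$$x^\top S_{k+1}x\ge(1+c_1/8)\,x^\top S_kx. \tag{19}$$

In the inner product given by $S^+$, the squared sine of the angle between $x$ and $e_n$ is at most

$$\frac{1+M\sqrt{c_2}}{2+c_1/2}.$$

For small $c_2$, this angle is below $\pi/4$ by a fixed positive amount.

It remains to compare $e_n$ with the last basis vector of the next scaling. Let $\vartheta$ be their angle in the inner product given by $S^+$. Write $S^+e_n=(\alpha f,\,1+\alpha d)$, where $f=(D_{in})_{i<n}$. Expand $e_n$ in the new basis and use $\lambda_{n-1}(X^+S^+)\ge\gamma\sigma$. This gives

$$\gamma\sigma\sin^2\vartheta\le\frac{e_n^\top S^+X^+S^+e_n}{1+\alpha d}\le2\alpha^2f^\top(X^+)'f+2p(\alpha).$$

By (17) and (18), $(X^+)'\preceq M\Lambda'$. Also $f^\top\Lambda'f\le Q^2$. Hence $\sin^2\vartheta\le Mc_2$. Fix $c_2$ small enough. The triangle inequality for angles then proves the claim at $k+1$.

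So (19) holds at every step of the run except possibly the last. On the other hand, $x^\top S_lx=1$ and $X_l\succeq\mu_l\epsilon_l\,xx^\top$. For $k\ge l$, (13) gives

$$\mu_l\epsilon_l\,x^\top S_kx\le X_l\bullet S_k\le n\mu_l+n\mu_k\le2n\mu_l.$$

Comparison with (19) bounds the length of the run. □

**Theorem 4.1.** *Let Algorithm 3.1 start at a strictly feasible point, with $j=n-1$ and $\delta_k=0$ for all $k$. For every $\varepsilon\in(0,\frac12]$, it reaches $\mu_k\le\varepsilon\mu_0$ within*

$$O\!\left(n\ln n\,\ln\frac1\varepsilon+\ln\frac{\mu_0}{\lambda_n(X_0S_0)}\right)$$

*iterations. The implied constant depends only on $\sigma,\gamma,\tau$.*

*Proof.* A step that is not short multiplies $\mu$ by at most $1-(1-\sigma)c_2/n$. There are thus $O(n\ln(1/\varepsilon))$ such steps before the target is reached.

After each of them, Lemma 4.3 with $t=\min\{c_2/n,1/Q\}$ gives $\epsilon_{k+1}\ge c/n$. By Proposition 4.1, it is followed by $O(\ln n)$ consecutive short steps. The run of short steps at the beginning, if there is one, has length $O(\ln(2n/\epsilon_0))$. Adding these counts proves the theorem. □

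**Remark 4.1.** Theorem 4.1 applies to problem (9) with the starting point (12). Take $j=n-1$ and the parameters of Theorem 3.1. The gap then tends to zero linearly if $\delta_k=0$ throughout, and it has a positive limit if only $\delta_0$ is changed to the value in Lemma 3.1. We make no claim about the unregularized feasible method for $j\le n-2$, or about the need for the factor $\ln n$.
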